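# Online PCA, Unitarily Invariant Norms and Volume Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online PCA, each arriving vector must be replaced at once by an approximation, and the approximations should span few dimensions. We give a deterministic algorithm whose error is within a factor $1+\varepsilon$ of the best rank-$k$ error, at all times and in every unitarily invariant norm simultaneously. It uses at most $k+\log\Gamma/\log(1+\varepsilon)$ dimensions, where $\Gamma$ is the factor by which the product of the top $k$ singular values grows along the stream. For irrevocable approximations, this dimension is exactly optimal in the spectral norm, even among randomized algorithms. In every other unitarily invariant norm, its leading term is optimal among deterministic algorithms.

## 1 Introduction

A line of work has studied how much is lost when Principal Component Analysis (PCA) must embed each data point before seeing the next one. The problem was introduced in [BGKL15], where $k\cdot\mathrm{poly}(1/\varepsilon)$ dimensions give the optimal squared Frobenius error up to an additive term $\varepsilon\|A\|_F^2$. For the spectral norm, [KL15] obtains squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $O(k\varepsilon^{-2}\log n)$ dimensions. These additive terms dominate when the data are close to low rank. Relative error in the Frobenius norm was reached by the randomized algorithms of [BLVZ19, BDM+20], with $O(k\varepsilon^{-2}(\log n+\log\kappa)^4)$ dimensions, where $\kappa$ is a condition number of the stream. These works leave two questions open: is relative error possible in the spectral norm, or in any other norm, and what is the optimal dimension?

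We answer the first question for all unitarily invariant norms with a single algorithm, using $O(k+k\varepsilon^{-1}\log\kappa)$ dimensions for $\varepsilon\le1$. Like the basic algorithms of the papers above, it only appends vectors to a basis, so the reconstruction of a point is fixed when the point arrives. For all algorithms with this property we also answer the second question. The answer is exact in the spectral norm. In the other norms it is sharp to leading order for deterministic algorithms.

We borrow from [BGKL15, KL15] the idea of adding large eigenvectors of the residual covariance to the basis. Counting insertions with a determinant is familiar from online row sampling [CMP20], and a related argument bounds greedy reduced bases [DPW13]. Lower bounds that grow with the dynamic range of the input are known for related online selection problems [BLVZ19, CMP20]. The new ingredient is an insertion rule that compares *products* of residual eigenvalues with products of the optimal ones. Our setting differs from regret minimization [WK08] and from consistent low-rank approximation [WZ26], where a $k$-dimensional subspace may be revised over time.

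**Online PCA.** Vectors $a_1,\dots,a_n\in\mathbb R^d$ arrive one by one, and the algorithm outputs $\hat a_t\in\mathbb R^d$ before seeing $a_{t+1}$. Let $A_t$ and $\hat A_t$ have the first $t$ inputs and outputs as rows, and put $B_t=A_t^\top A_t$. The *dimension* used at time $t$ is $\ell_t=\operatorname{rank}\hat A_t$. We drop the subscript when $t=n$.

Applying Gram–Schmidt to the outputs gives, online, codes $y_t\in\mathbb R^{\ell}$ (padded with zeros) and an isometry $\Phi$ with $\hat a_t=\Phi y_t$. Our upper bounds therefore also hold for the objectives of [BGKL15, KL15, BDM+20], in which the decoder may be chosen at the end of the stream. Our lower bounds concern the model above, and make no claim about decoders chosen in hindsight.

**Unitarily Invariant Norms.** Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are sorted in decreasing order and padded with zeros. A unitarily invariant norm has the form $\|M\|=\phi(\sigma_1(M),\sigma_2(M),\dots)$ for a symmetric gauge function $\phi$, which we normalize by $\phi(1,0,\dots)=1$. Examples are the spectral norm $\|\cdot\|_2$ and the Frobenius, nuclear, Schatten and Ky Fan norms. The best rank-$k$ error is
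$$\mathrm{OPT}_k(A)=\phi(\sigma_{k+1}(A),\sigma_{k+2}(A),\dots).$$
We use two standard facts [Bha97, Chapters II and IV].

- **(F1)** If $x,y$ are nonnegative and nonincreasing, and $\prod_{j\le m}x_j\le\prod_{j\le m}y_j$ for all $m$, then $\phi(x)\le\phi(y)$ for every $\phi$.
- **(F2)** If $(q_i)_{i\le h}$ and $(u_i)_{i\le h}$ are orthonormal families, then $\|M\|\ge\phi(q_1^\top Mu_1,\dots,q_h^\top Mu_h)$.

**Volume Growth.** Assume $\operatorname{rank}A\ge k\ge1$, since otherwise the inputs can be returned unchanged. Let $t_0$ be the first time at which $A_t$ has rank $k$. For $t\ge t_0$ define
$$v(A_t)=\prod_{i\le k}\sigma_i(A_t),\qquad \Gamma_t=\frac{v(A_t)}{v(A_{t_0})}\ge1 .$$
Throughout, $\varepsilon>0$ and $\rho=1+\varepsilon$.

## 2 Main results

### 2.1 Relative error and volume growth

**Theorem 1 (All norms at once).** *There is a deterministic online algorithm, given only $k$ and $\varepsilon$, such that for every stream and every $t\ge t_0$,*
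$$\ell_t\le k+\frac{\log\Gamma_t}{\log(1+\varepsilon)}\tag{1}$$
*and*
$$\prod_{j\le m}\sigma_j(A_t-\hat A_t)\le\prod_{j\le m}(1+\varepsilon)\,\sigma_{k+j}(A_t)\quad\text{for all }m\ge1.\tag{2}$$
*In particular, $\|A_t-\hat A_t\|\le(1+\varepsilon)\,\mathrm{OPT}_k(A_t)$ in every unitarily invariant norm.*

Up to time $t_0$, the algorithm outputs $\hat a_t=a_t$. Afterwards it keeps a subspace $U$, a data covariance $B$ and a residual covariance $E$. We write $\Pi$ for the orthogonal projector onto the current $U^\perp$. Initially $U$ is the row space $U_0$ of $A_{t_0}$, $B=B_{t_0}$ and $E=0$.

When $a=a_t$ arrives, set $p=\operatorname{rank}A_t-k$ and define the budgets
$$\beta_j=\rho^2\lambda_{k+j}(B_t)>0,\qquad 1\le j\le p .$$
A matrix $M\succeq0$ is called *feasible* if
$$\prod_{j\le m}\lambda_j(M)\le\prod_{j\le m}\beta_j\qquad\text{for }1\le m\le p.\tag{3}$$
The vector $a$ is processed in fractions. Start with remaining weight $w=1$ and residual $r=0$.

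1. Let $s$ be the largest number in $[0,w]$ for which $E+s(\Pi a)(\Pi a)^\top$ is feasible.
2. Update $E\leftarrow E+s(\Pi a)(\Pi a)^\top$, $\;B\leftarrow B+saa^\top$, $\;r\leftarrow r+s\Pi a$ and $w\leftarrow w-s$.
3. If $w=0$, output $\hat a_t=a-r$ and wait for the next vector.
4. Otherwise, let $m$ be the largest index for which $E$ satisfies (3) with equality. Let $F$ be the span of the top $m$ eigenvectors of $E$. Update $U\leftarrow U+F$ and return to step 1.

Note that $B\preceq B_t$ while $a_t$ is processed, with equality at the end. We first check that the procedure is well defined and controls the error.

**Lemma 1.** *The matrix $E$ is always feasible, has rank at most $p$, and satisfies*
$$EU_0=\{0\},\qquad EU\subseteq U,\qquad \Pi E\Pi=\Pi B\Pi .\tag{4}$$
*In step 4, the index $m$ exists, $\lambda_m(E)>\lambda_{m+1}(E)$, and $\dim U$ strictly increases. After $a_t$ is processed, all outputs lie in $U$ and*
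$$(A_t-\hat A_t)^\top(A_t-\hat A_t)\preceq E.$$

*Proof.* We argue by induction over the updates. Step 2 does not change the action of $E$ on $U$, and it adds the same matrix to $\Pi E\Pi$ and $\Pi B\Pi$. Step 4 enlarges $U$ by an $E$-invariant subspace. Both steps preserve (4).

The subspace $U$ and the range of $E$ stay inside the row space of $A_t$, because $\Pi a$ lies in that space and $F\subseteq\operatorname{range}E$. Since $E$ vanishes on $U_0$, its rank is at most $p$.

When a new vector arrives, the existing budgets do not decrease. If $p$ increases, the left side of the new constraint is zero. So $E$ is feasible at the start of step 1. Eigenvalues are continuous and nondecreasing in $s$, so $s$ is well defined and $E$ stays feasible.

Suppose step 4 is reached. Some constraint is tight, since otherwise $s$ could be increased. Equality at $m$ and feasibility at $m-1$ give $\lambda_m(E)\ge\beta_m>0$. If $m<p$, strict inequality at $m+1$ gives $\lambda_{m+1}(E)<\beta_{m+1}\le\beta_m$. If $m=p$, then $\lambda_{m+1}(E)=0$. In both cases there is a gap, so $F$ is well defined.

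If $F\subseteq U$, then $\Pi a\perp F$. By the gap, adding a further small multiple of $(\Pi a)(\Pi a)^\top$ would leave the top $m$ eigenvalues unchanged. The constraints beyond $m$ are strict and would still hold. This contradicts the maximality of $s$. Hence $\dim U$ increases, and the loop terminates.

Finally, let $s_i$ and $\Pi_i$ be the weights and projectors used for $a$. Since $\sum_is_i=1$, we have $\hat a_t=\sum_is_i(I-\Pi_i)a\in U$. By convexity, for every $x$,
$$(x^\top r)^2\le\sum_is_i\,(x^\top\Pi_ia)^2 .$$
Thus $rr^\top$ is dominated by the increase of $E$ at time $t$. Summing over time gives the last claim. ∎

It remains to bound the dimension. Write $\dim U=k+J$, and let $\theta_1\ge\dots\ge\theta_J$ be the eigenvalues of $E$ on $U\cap U_0^\perp$. We call them the *frozen values*. Each one is positive when its eigenvector enters $U$, and it never changes afterwards. The next lemma relates them to the volume of the data.

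**Lemma 2.** *At every moment there is a matrix $Z$ with $0\preceq Z\preceq B$ and range $U$, whose positive eigenvalues $z_1\ge\dots\ge z_{k+J}$ satisfy*
$$\prod_{i=1}^{k+J}z_i=v(A_{t_0})^2\prod_{j=1}^J\theta_j\tag{5}$$
*and*
$$\prod_{j=i+1}^{J}\rho^2z_{k+j}\le\prod_{j=i+1}^{J}\theta_j\qquad\text{for }0\le i\le J.\tag{6}$$

*Proof.* Initially we take $Z=B_{t_0}$. Step 2 increases $B$ and leaves $U$ and the frozen values unchanged, so the same $Z$ still works. Consider step 4 at time $t$, and use primes for the updated quantities.

*Construction of $Z'$.* By (4), $\Pi$ commutes with $E$, hence with the spectral projector onto $F$. Therefore $F=(F\cap U)\oplus(F\cap U^\perp)$. Let the $q$ columns of $Q$ form an orthonormal eigenbasis of $E$ on $F\cap U^\perp$, with diagonal eigenvalue matrix $D\succ0$. Then $1\le q\le m$ and $J'=J+q$. By (4),
$$\Pi BQ=QD .$$
Put $C=B-Z\succeq0$. Since $ZQ=0$, we have $CQ=BQ$ and $Q^\top CQ=D$. Define
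$$Z'=Z+BQD^{-1}Q^\top B=Z+CQ\,(Q^\top CQ)^{-1}Q^\top C .$$
The added term is a Nyström approximation of $C$. It equals $C^{1/2}PC^{1/2}$, where $P$ is the orthogonal projector onto the range of $C^{1/2}Q$. Hence $Z'\preceq Z+C=B$.

*Proof of (5).* Write $Z=LL^\top$, where $L$ has $\dim U$ columns. Then $Z'=L'L'^\top$ with $L'=[\,L,\;BQD^{-1/2}\,]$. Because $\Pi BQ=QD$, the columns of $L'$ lie in $U'=U\oplus\operatorname{range}Q$. Take an orthonormal basis of $U$ followed by the columns of $Q$. In this basis $L'$ is square and block upper triangular, with diagonal blocks $L$ and $D^{1/2}$. So $Z'$ has range $U'$, and the product of its positive eigenvalues is that of $Z$ multiplied by $\det D$. The diagonal entries of $D$ are the new frozen values, which proves (5).

*Proof of (6).* Since $F\subseteq U'\cap U_0^\perp$, we have $m\le J'$ and $\theta'_j=\lambda_j(E)$ for $j\le m$. All $q$ new values are among these $m$. Moreover, $Z'-Z$ has rank at most $q$, so Weyl's inequality applies. For $m<j\le J'$ we obtain
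$$\theta'_j=\theta_{j-q},\qquad z'_{k+j}\le z_{k+j-q}.$$
For $i\ge m$, the new inequality (6) at index $i$ therefore follows from the old one at index $i-q$.

For $i<m$, we have
$$\prod_{j=i+1}^{m}\rho^2z'_{k+j}\le\prod_{j=i+1}^{m}\beta_j\le\prod_{j=i+1}^{m}\theta'_j .$$
The first inequality uses $Z'\preceq B_t$. The second holds because (3) is an equality at $m$ and an inequality at $i$. Multiplying by the new inequality (6) at index $m$ completes the induction. ∎

*Proof of Theorem 1.* By Lemma 1, $\sigma_j(A_t-\hat A_t)^2\le\lambda_j(E)$ for all $j$. Feasibility gives (2) for $m\le p$, and for $m>p$ its left side is zero. The statement about norms follows from (F1).

Next, combine (5) with the case $i=0$ of (6), and use $Z\preceq B_t$:
$$\rho^{2J}\le\frac{\prod_{j\le J}\theta_j}{\prod_{j\le J}z_{k+j}}=\frac{z_1\cdots z_k}{v(A_{t_0})^2}\le\Gamma_t^2 .$$
Since $\ell_t\le\dim U=k+J$, this proves (1). ∎

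The bound can be expressed in more familiar parameters.

**Corollary 1.**

*(a) Let $\kappa$ be the ratio of $\sigma_1(A)$ to the smallest nonzero singular value of any prefix $A_t$. Then $\ell\le k+k\log\kappa/\log(1+\varepsilon)$.*

*(b) If $A$ has integer entries of magnitude at most $M$, then, whatever its condition number,*
$$\ell\le k+\frac{k\log(ndM^2/k)}{2\log(1+\varepsilon)}.$$

*(c) For any $\delta>0$, a variant of the algorithm has error at most $(1+\varepsilon)(\mathrm{OPT}_k(A_t)+\delta\|I_k\|)$ in every unitarily invariant norm, with*
$$\ell_t\le\frac{\sum_{i\le k}\log\max\{1,\sigma_i(A_t)/\delta\}}{\log(1+\varepsilon)}.$$

*Proof.* Part (a) follows from $\Gamma\le\kappa^k$.

For (b), we use an integrality argument as in [CW09]. Since $B_{t_0}$ has rank $k$, the number $v(A_{t_0})^2$ is the sum of its $k\times k$ principal minors, and so it is a positive integer. By the AM–GM inequality, $v(A)^2\le(\|A\|_F^2/k)^k\le(ndM^2/k)^k$.

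For (c), add $k$ coordinates and begin with $k$ artificial vectors, so that the input matrix is $\operatorname{diag}(\delta I_k,A_t)$. Its volume growth is $\prod_{i\le k}\max\{1,\sigma_i(A_t)/\delta\}$, and its best rank-$k$ error is at most $\mathrm{OPT}_k(A_t)+\delta\|I_k\|$. The real inputs are orthogonal to $U_0$. Their outputs therefore lie in $U\cap U_0^\perp\subseteq\mathbb R^d$, which has dimension $J$. ∎

**Remark 1 (Computation).** The algorithm stores $O(d^2)$ numbers and executes step 1 at most $n+\dim U$ times. Each execution is a monotone one-dimensional search involving eigenvalues. We work in exact real arithmetic and do not analyse bit complexity. The procedure can be expressed through inner products of the inputs, so Theorem 1 also applies to online kernel PCA.

### 2.2 Matching lower bounds

The hard streams for randomized algorithms come from the following classical result.

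**Lemma 3 ([Hor54]; see also [JHL05]).** *Let $\sigma_1\ge\dots\ge\sigma_m>0$ have geometric mean $g$. There is a real lower triangular $m\times m$ matrix $T$ with these singular values and with all diagonal entries equal to $g$.*

Each row of $T$ is at distance $g$ from the span of the earlier rows. After a random rotation, an algorithm cannot anticipate the new direction.

**Lemma 4.** *Let $T$ be as in Lemma 3, let $0\le\Delta<g$, and let $d>m$. Put $A=TW^\top$, where the columns $w_1,\dots,w_m$ of $W$ form a uniformly random orthonormal family in $\mathbb R^d$. For any online algorithm, possibly randomized, the following holds with probability at least*
$$1-\frac{m^2}{(d-m)(1-\Delta^2/g^2)} .$$
*If $h=m-\operatorname{rank}\hat A$ is positive, then $\|A-\hat A\|>\Delta\|I_h\|$ in every unitarily invariant norm.*

*Proof.* Let $S_t$ be the span of all inputs and outputs before time $t$, and let $P_t$ be the projector onto it. This space contains $w_1,\dots,w_{t-1}$ and has at most $t-1$ further dimensions. Given the past, $w_t$ is uniform on the unit sphere orthogonal to $w_1,\dots,w_{t-1}$. Hence
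$$\operatorname{dist}(a_t,S_t)^2=g^2\big(1-\|P_tw_t\|_2^2\big),\qquad \mathbb E\|P_tw_t\|_2^2\le\frac{m}{d-m}.$$
By Markov's inequality and a union bound, all $m$ distances exceed $\Delta$ with the stated probability.

On this event, let $u_t$ be the unit vector along $(I-P_t)a_t$. These vectors are orthonormal, since $u_t\in S_{t+1}\cap S_t^\perp$. There are $h$ times at which the rank of the output does not grow. At each of them $\hat a_t\in S_t$, so
$$(a_t-\hat a_t)^\top u_t=\operatorname{dist}(a_t,S_t)>\Delta .$$
Now apply (F2), taking as $q_i$ the coordinate vectors of these $h$ rows. ∎

**Theorem 2 (Exact dimension for the spectral norm).** *Let $G>1$ and*
$$\ell^\star=k-1+\left\lceil\frac{\log G}{\log(1+\varepsilon)}\right\rceil .$$
*The algorithm of Theorem 1 uses at most $\ell^\star$ dimensions on every stream with $\Gamma<G$. Conversely, there is a distribution over such streams in $\mathbb R^d$ for which every randomized online algorithm satisfies*
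$$\Pr\big[\ell<\ell^\star\ \text{ and }\ \|A-\hat A\|_2\le(1+\varepsilon)\sigma_{k+1}(A)\big]=O(1/d).$$
*The implied constant depends only on $k$, $\varepsilon$ and $G$.*

*Proof.* The number $N=\ell^\star-k$ is the largest integer with $\rho^N<G$. The first claim thus follows from (1).

For the converse, choose $g>\rho$ with $g^N<G$, and set $m=k+N$. Take $k$ singular values equal to $g^{m/k}$, followed by $N$ equal to $1$. Their geometric mean is $g$. For the stream of Lemma 4 we have $t_0=k$, $v(A_k)=g^k$ and $v(A)=g^m$. So $\Gamma=g^N<G$, while $\sigma_{k+1}(A)\le1$. Lemma 4 with $\Delta=\rho$ gives the result. ∎

This lower bound holds even if the algorithm knows the Gram matrix $AA^\top$ in advance and is judged only at the end of the stream. The same streams show that the dependence on $\log\Gamma$ cannot be avoided in any norm.

**Corollary 2.** *Fix a unitarily invariant norm and an integer $N\ge1$. There is a distribution over streams in $\mathbb R^d$ with $\Gamma=(3\rho)^N$ on which any randomized online algorithm has probability $O(1/d)$ of achieving both $\ell\le k+N/2$ and $\|A-\hat A\|\le\rho\,\mathrm{OPT}_k(A)$.*

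*Proof.* Use the previous construction with $g=3\rho$ and $\Delta=2\rho$. If $\ell\le k+N/2$, then $h\ge N/2$, and so $\mathrm{OPT}_k(A)=\|I_N\|\le2\|I_h\|$. On the event of Lemma 4, the error exceeds $2\rho\|I_h\|\ge\rho\,\mathrm{OPT}_k(A)$. ∎

For deterministic algorithms, the coefficient of $\log\Gamma$ in (1) is also optimal in each norm separately.

**Theorem 3 (Every norm).** *Fix a unitarily invariant norm, $\varepsilon\in(0,1]$, $N\ge1$ and $d\ge k+2N$. Suppose a deterministic online algorithm satisfies $\|A_t-\hat A_t\|\le\rho\,\mathrm{OPT}_k(A_t)$ on every stream in $\mathbb R^d$ and at every time. Then there is a stream with*
$$\ell\ge k+N\qquad\text{and}\qquad\Gamma\le(9k/\varepsilon)^k\rho^N .$$
*Consequently, with $d$ unrestricted, the optimal deterministic dimension over streams with $\Gamma<G$ is $(1+o(1))\log G/\log(1+\varepsilon)$ as $G\to\infty$.*

*Proof.* Begin with $k$ orthonormal vectors. They must be reproduced exactly, and $v(A_{t_0})=1$. Then run $N$ phases, with $\eta=1/N$. In phase $j$, choose a unit vector $u_j$ orthogonal to all earlier inputs and outputs. These span at most $k+2(j-1)<d$ dimensions, so the choice is possible. Send $\eta u_j$ repeatedly until the rank of the output increases.

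Let $n_j$ count the rows of phase $j$ that have not increased the rank. Put
$$x_j=\eta\sqrt{n_j},\qquad f_j=\phi(x_1,\dots,x_j),$$
with $f_j=0$ for $j\le0$. The outputs for these $n_j$ rows are orthogonal to $u_j$. If $n_j>0$, their normalized indicator vector $q_j$ therefore satisfies $q_j^\top(A_t-\hat A_t)u_j=x_j$. By (F2), at any time in phase $j$ the error is at least the current value of $f_j$.

The nonzero singular values of the input are $k$ ones and, for each phase $i\le j$, one value that is at most $x_i+\eta$. Consider the rank-$k$ approximation that keeps the last $\min\{j,k\}$ phases. Its error is at most $f_{j-k}+k+N\eta$. The assumed guarantee gives
$$f_j\le\rho\,(f_{j-k}+k+1).$$
By induction, and since $\rho\le2$,
$$x_j\le f_j\le(k+1)\sum_{i=1}^{\lceil j/k\rceil}\rho^i\le\frac{8k}{\varepsilon}\,\rho^{j/k}.$$
In particular, every phase ends. After $N$ phases the output has rank $k+N$, and $\sigma_1(A)\le(9k/\varepsilon)\rho^{N/k}$. The bound on $\Gamma$ follows.

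For the last claim, take the largest $N$ with $(9k/\varepsilon)^k\rho^N<G$ and compare with (1). ∎

**Remark 2 (Randomization).** For norms other than the spectral norm, Corollary 2 does not determine how the optimal randomized dimension depends on $\varepsilon$. We do not address that question.

### 2.3 Counterpart for a fixed tolerance

The first algorithm of [KL15] receives a tolerance for the spectral error in place of $k$ and $\varepsilon$. In this setting we can determine the dimension for each spectrum. Offline, error $\Delta$ requires as many dimensions as there are singular values above $\Delta$. Online, the singular values are replaced by their running geometric means
$$g_m=\big(\sigma_1(A)\cdots\sigma_m(A)\big)^{1/m},$$
which are nonincreasing in $m$.

**Theorem 4 (Every spectrum).** *Given $\Delta>0$, a deterministic online algorithm achieves $\|A-\hat A\|_2\le\Delta$ with*
$$\ell\le\#\{m:g_m\ge\Delta\}.$$
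*Conversely, for every finite list of singular values there is a distribution over streams in $\mathbb R^d$ with these singular values on which any randomized online algorithm has probability $O(1/d)$ of achieving error at most $\Delta$ with $\ell<\#\{m:g_m>\Delta\}$.*

*Proof.* Run steps 1–4 from $U=U_0=\{0\}$ and $B=E=0$, with $p=d$ and constant budgets $\beta_j=\Delta^2$. Feasibility now means $E\preceq\Delta^2I$, and every frozen value equals $\Delta^2$. The proof of Lemma 1 applies, with the rank bound now trivial, and gives the error bound.

The construction of $Z$ and the proof of (5) do not use the values of the budgets. Starting from $Z=0$, they give $Z\preceq B_n$ with $J=\dim U$ positive eigenvalues whose product is $\Delta^{2J}$. Hence $g_J\ge\Delta$ whenever $J\ge1$, which bounds $\ell\le J$.

For the converse, let $m=\#\{i:g_i>\Delta\}$, and assume $m\ge1$. Send the stream of Lemma 4 for the top $m$ singular values. Then send the remaining singular values along new orthogonal directions. On the event of Lemma 4, either the first $m$ outputs have rank $m$ or their error already exceeds $\Delta$. ∎

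So, when the spectrum is known, the infimum of the spectral errors achievable online with $\ell$ dimensions is $g_{\ell+1}$, compared with $\sigma_{\ell+1}$ offline.

**Corollary 3.** *If $\varepsilon\in(0,1]$ and $\Delta^2\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2>0$, the algorithm of Theorem 4 has error at most $\Delta$ and uses at most $k/\varepsilon$ dimensions.*

*Proof.* For $m>k/\varepsilon$, the AM–GM inequality gives $g_m^2\le\frac km\sigma_1^2+\sigma_{k+1}^2<\Delta^2$. ∎

This sharpens the fixed-tolerance guarantee of [KL15], which uses $O(k/\varepsilon)$ dimensions and may exceed the tolerance.

## 3 Illustrative examples

Two streams with $k=1$ can be worked out by hand.

**Two vectors.** Take $a_1=(2,0)$ and $a_2=(3,2)$. The singular values of $A$ are $4$ and $1$, so $\Gamma=2$, and the only budget at time $2$ is $\beta_1=\rho^2$.

If $\rho\ge2$, the algorithm outputs $\hat a_2=(3,0)$ and uses one dimension. Its error is $2$, the geometric mean of the singular values. If $\rho<2$, step 1 stops at $s=\rho^2/4$ and the second coordinate is added. The output is then $\hat a_2=(3,\,2-\rho^2/2)$, with error $\rho^2/2<\rho$.

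**A growing spike.** Fix $g>1$ and let $AA^\top=I+bb^\top$, where $b_t^2=g^{2t}-g^{2t-2}$. The prefix $A_t$ has one singular value $g^t$, and its other $t-1$ singular values equal $1$. Offline, one dimension gives spectral error at most $1$.

The leading principal minors of $AA^\top$ are $g^{2t}$, so each vector is at distance $g$ from the span of its predecessors. After a random rotation in high dimension, Lemma 4 shows that any factor $\rho<g$ requires all $n$ dimensions. Here $\Gamma=g^{n-1}$, and the upper bound (1) equals $1+(n-1)\log g/\log\rho$. This tends to $n$ as $\rho$ increases to $g$.

## A Guarantees and dimensions

Table 1 compares Theorem 1 with the earlier upper bounds. Conventions for $\kappa$ vary slightly between papers, and ours is the one in Corollary 1.

**Table 1.** Guarantees for online PCA.

| Reference | Algorithm | Norm | Squared error | Dimension |
|---|---|---|---|---|
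| [BGKL15] | deterministic | Frobenius | $\mathrm{OPT}_k^2+\varepsilon\lVert A\rVert_F^2$ | $k\cdot\mathrm{poly}(1/\varepsilon)$ |
| [KL15] | deterministic | spectral | $\mathrm{OPT}_k^2+\varepsilon\sigma_1^2$ | $O(k\varepsilon^{-2}\log n)$ |
| [BLVZ19, BDM+20] | randomized | Frobenius | $(1+\varepsilon)\,\mathrm{OPT}_k^2$ | $O(k\varepsilon^{-2}(\log n+\log\kappa)^4)$ |
| Theorem 1 | deterministic | all unitarily invariant | $(1+\varepsilon)^2\,\mathrm{OPT}_k^2$ | $k+\dfrac{\log\Gamma}{\log(1+\varepsilon)}$, with $\Gamma\le\kappa^k$ |
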